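# How Accurately Can Nonlinear Sums over a Linear Chain Be Computed? A Tight Bound for Perturbed Features under LWE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized forward-backward algorithm of Azuma and Matsumoto sums polynomials of additive features over all paths of a trellis. We ask how accurately other functions can be summed in polynomial time. We assume that the number of features is fixed and that each feature value carries independent uniform noise of inverse polynomial width. For every bounded function with known Fourier coefficients, polynomially many forward passes achieve, with high probability, an error within a polynomial factor of the Euclidean norm of the path probabilities. If the coefficients follow a power law, the error improves to an $L^p$ norm of the partition function with random phases.

Our main theorem shows that this second bound is optimal up to a polynomial factor, among all polynomial-size circuits that handle almost all translates of the function. It assumes the hardness of Learning with Errors (LWE) and a condition on the trellis, which we verify for linear chains with a fixed label set and bounded log-potentials. For example, the solutions of a knapsack with $T$ uniformly random weights can be counted at all capacities with error $O(T(4/\pi)^T)$, and under LWE the base $4/\pi$ cannot be improved.

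## 1 Introduction

Training and evaluating a sequence model requires sums over exponentially many output sequences. Let $\Phi(\boldsymbol y)$ be the probability of a sequence $\boldsymbol y$, and let $F_1,\dots,F_K$ be features that add up along it. Azuma and Matsumoto [1] extended the forward-backward algorithm to sums of the form

$$\sum_{\boldsymbol y}\Phi(\boldsymbol y)\,F_1(\boldsymbol y)^{n_1}\cdots F_K(\boldsymbol y)^{n_K}.\tag{1}$$

Related algebraic frameworks appear in [2,3]. Many quantities of interest, such as tail probabilities and expected hinge losses, instead have the form

$$\sum_{\boldsymbol y}\Phi(\boldsymbol y)\,g\bigl(F_1(\boldsymbol y),\dots,F_K(\boldsymbol y)\bigr)\tag{2}$$

with $g$ not a polynomial. For the expected F-measure, [1] reduces (2) to (1) by a Taylor expansion. This raises two questions. How accurate can such a reduction be when $g$ is not smooth? Can an algorithm of a different kind do better?

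When $g$ is a threshold, (2) includes counting knapsack solutions, which is #P-hard. Sampling and the known approximation schemes [4,5,6] take time polynomial in the inverse error, so in polynomial time they guarantee only logarithmically many bits. We study (2) with slightly perturbed features, in the spirit of smoothed analysis [7].

In this model both answers are given by one quantity. Multiply the potential of every node by an independent random complex number of modulus one, and let $\rho_p$ be the $L^p$ norm of the resulting partition function. For fixed $K$ and noise of inverse polynomial width, we prove the following.

- With high probability, polynomially many forward passes approximate (2) within a polynomial factor of $\rho_2$, for every bounded $g$ with known Fourier coefficients. If the coefficient at frequency $j$ decays like $|j|^{-K/p}$, with $p<2$, then $\rho_2$ can be replaced by $\rho_p$ (Th.1).
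- Suppose that this decay rate is exact, that the trellis is *intermittent*, and that LWE is hard. Then no polynomial-size circuit improves on $\rho_p$ by more than a fixed polynomial factor for almost all translates of $g$ (Th.3).
- Linear chains with a fixed label set and bounded log-potentials are intermittent, and their $\rho_p$ is exponentially small (Th.4).

The algorithm is classical Fourier inversion, which has been used, for example, for random number partitioning [8] and expected utilities [9]. The closest analytic result we know is that of Aistleitner, Hofer and Larcher [10]. They show that the $L^1$ norm of a trigonometric product governs the typical discrepancy of Thue–Morse–Kronecker sequences. Partition functions with random phases also appear in the theory of directed polymers [11]. The closest hardness result is that of Vafa and Vaikuntanathan [12], who use lattice assumptions to limit the quality of efficiently findable solutions to random number partitioning. To our knowledge, matching exponentially small bounds on the attainable error of (2) are new, even for random knapsacks.

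Sect.2 proves the two bounds. Sect.3 specializes them to conditional random fields (CRFs), distribution functions and knapsacks. Sect.4 discusses other structures, and Sect.5 concludes.

## 2 The Accuracy of Forward-Backward Algorithms

As in [1], a trellis is represented by a directed acyclic graph $G=(V,E)$ with one source $\mathrm{src}$ and one sink $\mathrm{snk}$. Put $n:=|V|$. A path $\boldsymbol y$ from source to sink is identified with its set of nodes. Its weight is $\Phi(\boldsymbol y):=\prod_{v\in\boldsymbol y}\phi(v)$, where $\phi\ge0$ and $\sum_{\boldsymbol y}\Phi(\boldsymbol y)=1$.

Each node in a set $V_0\subseteq V$ carries a feature vector $f(v)\in\mathbb R^K$, and $F(\boldsymbol y):=\sum_{v\in\boldsymbol y\cap V_0}f(v)$. Throughout, $K$ is fixed and the features are *$\sigma$-perturbed*. This means that their coordinates are independent, and each is uniform on a subinterval of $[0,1]$ of length $\sigma$. The positions of the intervals are arbitrary.

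Let $\mathbb T:=\mathbb R/\mathbb Z$ and $e(t):=\exp(2\pi it)$. We take a measurable $g:\mathbb T^K\to[-1,1]$ with Fourier coefficients $c_j$, $j\in\mathbb Z^K$. Periodicity loses nothing, because the features can be rescaled so that $F$ stays within one period. The sum to be computed is

$$S_f(x):=\sum_{\boldsymbol y}\Phi(\boldsymbol y)\,g(F(\boldsymbol y)+x)\qquad(x\in\mathbb T^K).\tag{3}$$

The shift $x$ specifies, for example, the position of a threshold. For phases $\omega\in\mathbb T^{V_0}$ and $0<p\le2$, define

$$Z(\omega):=\sum_{\boldsymbol y}\Phi(\boldsymbol y)\prod_{v\in\boldsymbol y\cap V_0}e(\omega_v),\qquad \rho_p:=\|Z\|_p=\Bigl(\int|Z|^p\,d\omega\Bigr)^{1/p}.\tag{4}$$

Then $|Z|\le1$, and one ordinary forward pass evaluates $Z(\omega)$. If $V_0=V$, then $\rho_2^2=\sum_{\boldsymbol y}\Phi(\boldsymbol y)^2$.

We write $|j|$ for the maximum norm, and $j\cdot f$ for the phase vector $(j\cdot f(v)\bmod1)_{v\in V_0}$. By (3), the Fourier coefficients of $S_f$ are

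$$\widehat{S_f}(j)=c_j\,Z(j\cdot f).\tag{5}$$

Implied constants may depend on $K$, $g$, $p$ and the fixed parameters of the family of trellises under discussion.

### 2.1 Truncated Formulation

Put $M:=\lceil2n/\sigma\rceil$. Given the coefficients $c_j$, the algorithm returns

$$A_f(x):=\sum_{|j|\le M}c_j\,Z(j\cdot f)\,e(j\cdot x).\tag{6}$$

Its analysis rests on two lemmas.

**Lemma 1.** *For $j\ne0$, the density of $j\cdot f(v)\bmod1$ differs from $1$ by at most $1/(\sigma|j|)$. For $|j|>M$, the density of $j\cdot f$ therefore lies in $[1/2,2]$.*

*Proof.* Fix all coordinates of $f(v)$ except one with $|j_k|=|j|$. Then $j\cdot f(v)$ is uniform on an interval of length $\sigma|j|$. This interval covers each point of $\mathbb T$ between $\sigma|j|-1$ and $\sigma|j|+1$ times, which proves the first claim. The second follows by multiplying at most $n$ factors in $[1-\frac1{2n},1+\frac1{2n}]$. □

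For $X\subseteq V_0$, let $Z_X$ be the part of the sum in (4) over paths that contain $X$.

**Lemma 2.** *(a) We have $\|Z_X\|_p\le\rho_p$ for every $X$, and $\rho_p\ge2^{-n}$.*

*(b) For fixed $\varepsilon>0$ there is an integer $q=n^{O(1)}$ such that the function*

$$D(\omega):=\sup_{|\eta|\le1/q}|Z(\omega+\eta)-Z(\omega)|$$

*satisfies $\|D\|_p\le\varepsilon\rho_p$.*

*Proof.* (a) As a function of one phase, $Z=a+b\,e(\omega_v)$. Since $|a+bz|^p$ is subharmonic in $z$, the mean of $|Z|^p$ over $\omega_v$ is at least $|a|^p$. By symmetry it is also at least $|b|^p$. So the norm does not increase if we keep only the paths that contain $v$, or only those that avoid $v$. Repeating this step gives $Z_X$. Repeating it for all of $V_0$ isolates any one coefficient of $Z$. There are at most $2^n$ coefficients, and they sum to one.

(b) We have

$$Z(\omega+\eta)=\sum_{X\subseteq V_0}Z_X(\omega)\prod_{v\in X}(e(\eta_v)-1).$$

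With $r:=\min(p,1)$, the functional $\|\cdot\|_p^r$ is subadditive. Hence (a) gives

$$\|D\|_p^r\le\bigl((1+(2\pi/q)^r)^n-1\bigr)\rho_p^r .$$

A sufficiently large $q=O(n^{1/r})$ suffices. □

**Theorem 1 (Truncated Forward-backward Algorithm).** *For every trellis with $\sigma$-perturbed features and every $\delta\in(0,1)$, each of the following holds with probability at least $1-\delta$.*

*(a) For every measurable $g:\mathbb T^K\to[-1,1]$ fixed in advance, $\|S_f-A_f\|_2\le\sqrt{2/\delta}\,\rho_2$.*

*(b) If $|c_j|=O(|j|^{-K/p})$ with $0<p<2$, then $\|S_f-A_f\|_2=O\bigl((n/\delta)^{1/p}\rho_p\bigr)$.*

*(c) If $\mathrm{src}\in V_0$ and $x$ is fixed in advance, then $|S_f(x)-A_f(x)|\le(\delta\sigma^K)^{-1/2}\|S_f-A_f\|_2$.*

*For each $v\in V_0$, the same bounds hold for the sum over paths through $v$, with $Z_{\{v\}}$ in place of $Z$ in (6).*

*Proof.* Let $M\le N\le\infty$. Parseval's identity, (5), and the inequality $\|\cdot\|_{\ell^2}\le\|\cdot\|_{\ell^p}$ give

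$$\|S_f-A_f\|_2\le\Bigl(\sum_{M<|j|\le N}|c_jZ(j\cdot f)|^p\Bigr)^{1/p}+\Bigl(\sum_{|j|>N}|c_j|^2\Bigr)^{1/2}.\tag{7}$$

By Lemma 1,

$$\mathbb E\sum_{M<|j|\le N}|c_jZ(j\cdot f)|^p\le2\rho_p^p\sum_{M<|j|\le N}|c_j|^p.\tag{8}$$

For (a), take $p=2$ and $N=\infty$, and apply Markov's inequality.

For (b), the last term of (7) is $O(N^{K/2-K/p})$. A choice $N=\max(M,2^{O(n)})$ makes it at most $2^{-n}\le\rho_p$. The last sum in (8) is then $O(n)$, and Markov's inequality applies again.

For (c), fix all features except $f(\mathrm{src})$. Every path contains the source, so this feature only translates the function $S_f-A_f$. Its density is at most $\sigma^{-K}$. The conditional mean of $|S_f(x)-A_f(x)|^2$ is thus at most $\sigma^{-K}\|S_f-A_f\|_2^2$, and (c) follows.

The last assertion has the same proof, by Lemma 2(a). □

The algorithm uses $O((|V|+|E|)M^K)$ arithmetic operations. Numbers with $O(n+\log M)$ significant bits suffice, because $\rho_p\ge2^{-n}$. Adding a backward pass at each frequency yields the sums for all nodes at once. Expanding the exponentials in (6) to degree $O(nM)$ shows that the same accuracy is also obtained from polynomially many sums of the form (1), provided $\sigma\ge n^{-O(1)}$.

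### 2.2 Hidden Frequencies

We next show that an error of about $\rho_p$ really occurs, and that a single very large frequency is enough to cause it. This needs a condition on $g$ and a condition on the trellis.

We say that $g$ has *type $p$*, where $0<p<2$, if there is $\kappa>0$ such that

- $|c_j|\le\kappa^{-1}|j|^{-K/p}$ for all $j\ne0$, and
- for every large $L$, at least $\kappa L^K$ frequencies with $|j|\le L$ satisfy $|c_j|\ge\kappa L^{-K/p}$.

A *family* is a sequence of trellises with $n\to\infty$ and $\sigma\ge n^{-O(1)}$, whose potentials and interval endpoints are rationals of polynomial length. Put

$$W(\omega):=|Z(\omega)|^p/\rho_p^p .$$

This is a probability density, and $W\le4^n$ by Lemma 2(a). The family is *$p$-intermittent* if, for some $\gamma\in(0,1)$, all its large members satisfy

$$\int_{\{W\ge2^{n^\gamma}\}}W\,d\omega\ge\gamma.\tag{9}$$

Thus a constant part of $\rho_p^p$ comes from rare phase vectors. Some condition on the trellis is necessary for a lower bound, since a trellis with few paths can be enumerated.

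Divide $\mathbb T$ into $q$ equal arcs. A *cell* is a product of such arcs in $\mathbb T^{V_0}$.

**Theorem 2 (Existence of a Hidden Frequency).** *Let $g$ have type $p$, and let the family be $p$-intermittent. For every large member there are integers $q,\Lambda=n^{O(1)}$ and $J$ with $2^{n^\gamma/(2K)}\le J\le4^n$, a union $U$ of cells of volume $\mu\le J^{-K}$, and a set $\mathcal J$ of frequencies with $M<|j|\le L:=\Lambda J$, such that the following hold.*

*(a) For all $j\in\mathcal J$ and $\omega\in U$, we have $|c_jZ(\omega)|\ge\tau\rho_p$, where $\tau:=\kappa\Lambda^{-K/p}$.*

*(b) With probability $1-O(1/n)$, some $j\in\mathcal J$ satisfies $j\cdot f\in U$.*

*Proof. Choice of the cells.* Take $q$ from Lemma 2(b) with $(2\varepsilon)^p=\gamma/2$. For a cell $C$, let $w(C):=\inf_CW$. The integral of $W$ over $\{D>|Z|/2\}$ is at most $(2\|D\|_p/\rho_p)^p\le\gamma/2$. For any other point $\omega$, the cell containing it has $w(C)\ge2^{-p}W(\omega)\ge W(\omega)/4$. So (9) gives

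$$\sum_{C:\ w(C)\ge2^{n^\gamma}/4}\operatorname{vol}(C)\,w(C)\ge\gamma/8.$$

Group these cells by the power of two $J$ for which $J^K\le w(C)<(2J)^K$. There are at most $2n+1$ groups. Let $U$ be the union of the group with the largest contribution. Its $J$ lies in the stated range for large $n$. Since $\int W=1$, we obtain

$$\frac{\gamma}{8(2n+1)(2J)^K}\le\mu\le J^{-K}.\tag{10}$$

*Choice of the frequencies.* Put $H:=n^2q^2$ and $H':=\lceil H^3/\sigma\rceil\ge M$. Start with the $\kappa L^K$ frequencies provided by the type of $g$. They satisfy (a), because $|Z|\ge J^{K/p}\rho_p$ on $U$. Discard those with $|j|\le H'$. They are only polynomially many, so at least half of the frequencies remain.

Call two remaining frequencies $j\ne j'$ *related* if $|aj+a'j'|\le H'$ for some integers $a,a'\in[-H,H]$ that are not both zero. Then neither integer is zero, since $|j|,|j'|>H'$. Each frequency is therefore related to at most $\Delta:=(2H)^2(2H'+1)^K$ others.

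A greedy choice gives a set $\mathcal J$ of at least $\kappa L^K/(2\Delta+2)$ pairwise unrelated frequencies. The number $\Delta$ is polynomial and does not depend on $\Lambda$. By (10), we can choose a polynomial $\Lambda$ for which $|\mathcal J|\mu\ge n$.

*Second moment.* The Erdős–Turán–Koksma inequality [13] implies that, for a random point $Y\in\mathbb T^2$ and a box $I$,

$$|\Pr(Y\in I)-\operatorname{vol}(I)|=O\Bigl(\frac1H+\sum_{0<|h|\le H}|\mathbb E\,e(h\cdot Y)|\Bigr).$$

(The usual statement for point sets extends to distributions by the law of large numbers.) Apply it to $Y=(j\cdot f(v),\,j'\cdot f(v))$ for distinct $j,j'\in\mathcal J$. These frequencies are unrelated, so each expectation has modulus at most $1/(\sigma H')\le H^{-3}$. The right-hand side is thus $O(1/H)$, and every pair of arcs has probability $q^{-2}(1+O(n^{-2}))$.

Multiplying over the independent nodes and summing over pairs of cells gives

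$$\Pr(j\cdot f\in U,\ j'\cdot f\in U)=(1+O(1/n))\,\mu^2 .$$

Lemma 1 gives $\Pr(j\cdot f\in U)=(1+O(1/n))\mu$, because $|j|>H'$. Let $X$ count the $j\in\mathcal J$ with $j\cdot f\in U$. Then $\mathbb EX=\Omega(n)$ and $\operatorname{Var}X\le\mathbb EX+O(1/n)(\mathbb EX)^2$. Chebyshev's inequality proves (b). □

With (5), this theorem gives $\|S_f-A_f\|_2\ge\tau\rho_p$ with high probability. So the analysis in Th.1(b) is tight up to a polynomial factor, without any complexity assumption.

### 2.3 Optimality among All Efficient Algorithms

We now show that a substantially more accurate algorithm would reveal the hidden frequency, and that this would solve LWE.

An LWE sample in dimension $d$ with modulus $Q$ is a pair $(\boldsymbol a,b)$, where $\boldsymbol a$ is uniform in $\{0,\dots,Q-1\}^d$ and $b=\langle\boldsymbol a,\boldsymbol s\rangle+\chi\bmod Q$. The secret $\boldsymbol s$ is shared by all samples. Its coordinates and the errors $\chi$ are independent rounded Gaussians of standard deviation $\sqrt d$.

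**Assumption (LWE).** *For every fixed $k\ge2$ and primes $Q\in[d^k,2d^k]$, polynomial-size circuits recover $\boldsymbol s$ from polynomially many samples with probability only $d^{-\omega(1)}$.*

This is the standard form of LWE with a short secret. It follows from the worst-case hardness, for quantum circuits, of approximating the shortest independent vectors problem within polynomial factors [14,15].

A circuit below reads polynomially many leading binary digits of $f$ and $x$. It may depend arbitrarily on $g$, on the trellis and on the distribution of the features.

**Theorem 3 (Optimality).** *Assume LWE. Let $g$ have type $p$, and let the family be $p$-intermittent. There is a constant $c$ such that no polynomial-size circuits $\mathcal B$ achieve the following for infinitely many members: with probability at least $1/2$ over $f$,*

$$|\mathcal B(f,x)-S_f(x)|\le n^{-c}\rho_p\tag{11}$$

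*holds for all $x$ outside a set of volume $n^{-c}$.*

The proof uses the following theorem of Akavia, Goldwasser and Safra [16]; see also [17, Theorem 7]. Let $h$ be a function on a finite abelian group $\mathcal G$, given as a product of cyclic groups. With query access to $h$, a randomized algorithm lists, with probability at least $15/16$, all characters whose normalized Fourier coefficient has modulus at least $\theta$. Its running time is polynomial in $\log|\mathcal G|$ and $\|h\|_\infty/\theta$.

Three further ideas come from earlier work. Encoding a lattice problem in one large frequency goes back to Regev [18], and to [19] for LWE. Removing small errors by rounding is due to [20]. Passing from random to planted instances is familiar from random constraint satisfaction [21]. Here that passage loses only a polynomial factor, precisely because the accuracy in (11) is tied to $\rho_p$.

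*Proof.* Suppose that such circuits exist, with $c$ chosen in Step 1. We use the notation of Th.2.

*Step 1: the circuit reveals a hidden frequency.* Put $r:=(S_f-A_f)/\rho_p$, a real function. By Th.1(b), there is $R=O(n^{1/p})$ such that $\|r\|_2\le R$ with probability at least $7/8$. Put $\Gamma:=4R^2/\tau$, and choose $c$ so that $(2+2\Gamma)n^{-c}\le\tau/4$ for large $n$. This choice does not depend on $\mathcal B$.

Let $[\cdot]$ denote clipping to the interval $[-\Gamma,\Gamma]$. Define $h(x)$ by computing $(\mathcal B(f,x)-A_f(x))/\rho_p$ within $n^{-c}$ and then clipping it. Polynomially many digits suffice, because $\rho_p\ge2^{-n}$ and $A_f(x)$ has a polynomial Lipschitz constant in $(f,x)$. An approximation of $\rho_p$ is built into the circuit. Thus $h$ is constant on the cubes of a grid of mesh $2^{-t}$, where $t=n^{O(1)}$, and we may take $2^t>2L+1$.

If $\|r\|_2\le R$ and $f$ satisfies the guarantee of the theorem, then

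$$\|h-r\|_1\le\|h-[r]\|_1+\|[r]-r\|_1\le(2+2\Gamma)n^{-c}+R^2/\Gamma\le\tau/2.$$

If also $j\in\mathcal J$ and $j\cdot f\in U$, then $|\hat r(j)|\ge\tau$ by (5) and Th.2(a). Hence $|\hat h(j)|\ge\tau/2$. The coefficient $\hat h(j)$ equals the discrete Fourier coefficient of $h$ on $(\mathbb Z/2^t\mathbb Z)^K$ times a factor of modulus at most one. So the discrete coefficient also has modulus at least $\tau/2$.

The algorithm of [16] now produces a polynomially long list $\mathcal L(f)$ of frequencies, each represented by its residue nearest to zero. By Th.2(b),

$$\Pr\bigl(\exists j\in\mathcal J\cap\mathcal L(f):\ j\cdot f\in U\bigr)\ge\tfrac12-\tfrac18-\tfrac1{16}-O(1/n)\ge\tfrac14.\tag{12}$$

*Step 2: the list also finds a planted frequency.* For a cell $C$ and $j\in\mathcal J$, let

$$P_C(j):=\Pr\bigl(j\in\mathcal L(f)\mid j\cdot f\in C\bigr).$$

The union bound, (12) and Lemma 1 give

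$$\tfrac14\le\sum_{C\subseteq U}2\operatorname{vol}(C)\sum_{j\in\mathcal J}P_C(j).$$

Since $\mu\le J^{-K}$, some cell $C=\prod_vI_v$ satisfies

$$\sum_{j\in\mathcal J}P_C(j)\ge J^K/8.\tag{13}$$

We build this cell into the LWE solver.

*Step 3: an LWE secret becomes a frequency.* Put

$$d:=\lfloor n^{\gamma/2}\rfloor,\qquad m:=\lceil2nq\sigma^{-K}\rceil,\qquad\zeta:=\tfrac18(5\Lambda)^{-K}.$$

Since $n$, $m$ and $1/\zeta$ are polynomial in $d$, a fixed exponent $k$ gives a modulus $Q\ge64d^2nm/\zeta$. Except with probability $e^{-\Omega(d)}$, the coordinates of $\boldsymbol s$ and all the errors have absolute value at most $d$. In that case the integer

$$s^*:=\sum_{i=1}^ds_iQ^{i-1}$$

determines $\boldsymbol s$. Moreover, $|s^*|\le Q^d=2^{O(d\log d)}\le L$ for large $n$.

The solver draws an integer vector $u$ uniformly from $[-2L,2L]^K$. Define the unknown frequency

$$j:=u+(s^*,0,\dots,0).$$

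Every element of $\mathcal J$ occurs as $j$ with probability $(4L+1)^{-K}$.

From a sample $(\boldsymbol a,b)$, the solver forms a point $z\in[0,1)^K$. It draws $\xi,z_2,\dots,z_K$ uniformly from $[0,1)$ and sets

$$z_1:=\sum_{i=1}^da_iQ^{-i}+\xi Q^{-d}.$$

These points are uniform, and independent of each other and of $(\boldsymbol s,u)$. Modulo one, $Q^{i-1}z_1$ is within $1/Q$ of $a_i/Q$. The known number $b/Q+u\cdot z$ is therefore within $\eta:=2d^2/Q$ of $j\cdot z$ modulo one.

*Step 4: planting.* For each $v\in V_0$, the solver uses $m$ fresh samples. It takes as $f(v)$ the first point $z$ that lies in the box on which $f(v)$ is distributed and satisfies $b/Q+u\cdot z\in I_v$ modulo one. It then computes $\mathcal L(f)$.

Compare this with an ideal run that tests $j\cdot z\in I_v$ instead. Fix $j\in\mathcal J$. By Lemma 1, each trial of the ideal run succeeds with probability at least $\sigma^K/(2q)$. So all nodes receive a value with probability at least $1-ne^{-n}\ge1/2$. Given this event, $f$ has exactly the feature distribution conditioned on $j\cdot f\in C$. By (13), the ideal run has $j\in\mathcal J\cap\mathcal L(f)$ with probability at least

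$$\frac12\cdot\frac{J^K}{8(4L+1)^K}\ge\frac\zeta2.$$

When the errors are bounded as above, the two runs can differ only if some $j\cdot z$ is within $\eta$ of an endpoint of the relevant arc. For $j\ne0$, the value $j\cdot z\bmod1$ is uniform. So this has probability at most $4\eta nm\le\zeta/8$. Truncating the random reals to polynomially many digits changes the outcome with exponentially small probability. The actual run therefore has $j\in\mathcal L(f)$ with probability at least $\zeta/4$.

Finally, the solver picks a random entry of $\mathcal L(f)$, subtracts $u$, and reads $\boldsymbol s$ from the balanced base-$Q$ digits of the first coordinate. It has size polynomial in $d$ and succeeds with probability $d^{-O(1)}$ for infinitely many $d$. This contradicts LWE. □

## 3 Application of the Bounds

To apply Th.3, we must check intermittency and find the type of $g$. For the first task, it suffices to show that, for a constant $\gamma'>0$,

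$$\int W\log_2W\,d\omega\ge\gamma'n.\tag{14}$$

Indeed, $\log_2W\le2n$, so (14) implies that the set $\{\log_2W\ge\gamma'n/2\}$ has mass at least $\gamma'/4$ under $W\,d\omega$. This gives (9).

### 3.1 Linear-Chain Conditional Random Fields

Consider sequences of length $T$ over $\ell\ge2$ labels. As in [1], the graph has a node for each label at each position and a node for each adjacent label pair. Take $V_0=V$. Assume that all potentials lie in $[1/\lambda,\lambda]$, apart from the normalizing factor at the source. The potentials may vary with the position. For fixed $\ell$, we have $n=\Theta(T)$.

**Theorem 4 (Intermittency of Linear Chains).** *For fixed $\ell$, $\lambda$ and $p\in(0,2)$, every family of such CRFs is $p$-intermittent, and $\rho_p\le\rho_2\le2^{-\Omega(T)}$.*

*Proof.* Put $\varepsilon:=1/(\ell\lambda^6)$. Changing one label changes at most three potentials. Given all other labels, each value of a label thus has probability between $\varepsilon$ and $1-\varepsilon$. Hence $\rho_2^2\le\max\Phi\le(1-\varepsilon)^T$.

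It remains to prove (14). Let $\alpha_t(l)$ and $\beta_t(l)$ be the forward and backward variables for the potentials $\phi(v)e(\omega_v)$, where $\beta$ omits the potential of its own node. Then $Z=\sum_l\alpha_t(l)\beta_t(l)$. For $t<T$ and $a\in\mathbb C^\ell$, define

$$N_t(a):=\mathbb E\Bigl|\sum_la(l)\beta_t(l)\Bigr|^p,$$

where the phases after position $t$ are uniform. Shifting the phases of all pair nodes that leave label $l$ rotates $\beta_t(l)$ alone. So $N_t$ depends only on the moduli $|a(l)|$. It is homogeneous of degree $p$. It is also nondecreasing in each modulus, because circular means of a subharmonic function increase with the radius.

Let $t+2<T$. Consider the block of $2\ell^2+2\ell$ phases that follow the labels at position $t$ and end with the labels at position $t+2$. Under $W\,d\omega$, given all earlier phases, this block has density

$$N_{t+2}(\alpha_{t+2})/N_t(\alpha_t).\tag{15}$$

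We show that this density is always bounded away from uniform, by comparing two settings of the block.

In the first setting, the phases of the pair nodes leaving position $t$ cancel the arguments of $\alpha_t$, and all other phases of the block are zero. All terms of $\alpha_{t+2}(l)$ are then nonnegative. Call their sum $a^*(l)$.

In the second setting, we also give phase $1/2$ to the first label at position $t+1$. The terms through this label make up between $\varepsilon$ and $1-\varepsilon$ of $a^*(l)$. So now $|\alpha_{t+2}(l)|\le(1-2\varepsilon)a^*(l)$ for every $l$.

Each term contains four phases of the block. Moving all phases by at most $\varepsilon/(16\pi)$ therefore changes $\alpha_{t+2}(l)$ by at most $\varepsilon a^*(l)/2$. We obtain two cubes of constant volume. The infimum of (15) on the first is at least

$$\vartheta:=\Bigl(\frac{1-\varepsilon/2}{1-3\varepsilon/2}\Bigr)^p>1$$

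times its supremum on the second. Thus (15) is at least $\sqrt\vartheta$ on the first cube, or at most $1/\sqrt\vartheta$ on the second. In either case, its total variation distance from uniform is at least a positive constant. By Pinsker's inequality, so is its relative entropy.

The chain rule over the blocks $t=1,3,5,\dots$ gives (14). □

For these CRFs and any $g$ of type $p$, Th.1 and Th.3 therefore determine the attainable error under LWE. It is $\rho_p$, up to a polynomial factor.

### 3.2 Thresholds, Hinge Losses and Quadratic Regions

The indicator of $(-1/2,0]$ has $|c_j|=1/(\pi|j|)$ for odd $j$, and $c_j=0$ for even $j\neq0$. It has type $1$.

The distance to the nearest integer has $|c_j|=1/(\pi j)^2$ for odd $j$, and $c_j=0$ for even $j\ne0$. It has type $1/2$. After rescaling, it represents the absolute loss $|F-t|$, and with the first moment it gives the hinge loss.

The indicator of a Euclidean ball of radius $r<1/2$ in $\mathbb T^K$ has type $2K/(K+1)$. Indeed, the Bessel asymptotics give

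$$c_j=\mathrm{const}\cdot\|j\|_2^{-(K+1)/2}\Bigl(\cos\bigl(2\pi r\|j\|_2-\tfrac{(K+1)\pi}4\bigr)+O(1/\|j\|_2)\Bigr).$$

In the cone $j_1\ge0.9\|j\|_2$, increasing $j_1$ by one advances the argument of the cosine by an amount in $[1.8\pi r,2\pi r]\subset(0,\pi)$. So the cosine is bounded away from zero for a constant fraction of the frequencies.

For thresholds, both bounds can be stated uniformly in the threshold.

**Corollary 1 (Distribution Functions).** *Let $K=1$, and suppose that always $F(\boldsymbol y)\in[0,1/4]$. Let $g$ be the indicator of $(-1/2,0]$, and put $P_f(t):=\sum_{F(\boldsymbol y)\le t}\Phi(\boldsymbol y)$.*

*(a) For every trellis, with probability at least $1-\delta$,*

$$\sup_{0\le t\le1/4}|A_f(-t)-P_f(t)|=O(n\rho_1/\delta).$$

*(b) Assume LWE, and let the family be $1$-intermittent. For some $c$, no polynomial-size circuits compute $P_f(t)$ within $n^{-c}\rho_1$ for all $t$, with probability at least $1/2$ over $f$.*

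*Proof.* (a) For $t\in[-1/8,3/8]$, we have $P_f(t)=S_f(-t)$. Put $N:=16\cdot8^nM$. By (8) with $p=1$, the frequencies $M<|j|\le N$ contribute $O(n\rho_1/\delta)$ at every point, with probability at least $1-\delta$.

The remaining tail has squared $L^2$ norm at most $1/N$. It therefore exceeds $2^{-n}$ only on a set of measure at most $2^{-n}/(16M)$. Every $t\in[0,1/4]$ has points outside this set on both sides, within distance $2^{-n}/(8M)$. Since $P_f$ is monotone and $A_f$ is $O(M)$-Lipschitz, the bound extends to $t$ with additional error $O(2^{-n})=O(\rho_1)$.

(b) For $x\in[-1/2,1/2)$,

$$S_f(x)=P_f(-x)-P_f(-\tfrac12-x)+P_f(1-x)-P_f(\tfrac12-x).$$

Now apply Th.3 and increase its constant $c$ by one. □

### 3.3 Counting Knapsack Solutions

Let $w_1,\dots,w_T$ be independent and uniform on $[0,1]$. Let $N_w(t)$ be the number of subsets of total weight at most $t$.

**Corollary 2 (Random Knapsacks).** *A deterministic polynomial-time algorithm computes $N_w(t)$ for all $t$ with error $O\bigl((T/\delta)(4/\pi)^T\bigr)$, with probability at least $1-\delta$ over $w$. Under LWE, there is a constant $c$ such that no polynomial-size circuits achieve error $T^{-c}(4/\pi)^T$ for all $t$ with probability at least $1/2$.*

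*Proof.* Use a chain of $T$ independent fair choices between taking and skipping an item. Let $V_0$ consist of the nodes that take an item. Divide the weights by the least power of two that is at least $4T$. Then

$$Z(\omega)=\prod_{i=1}^T\frac{1+e(\omega_i)}2,\qquad\rho_p=\Bigl(\int_0^1|\cos\pi\omega|^p\,d\omega\Bigr)^{T/p}.$$

In particular, $\rho_1=(2/\pi)^T$. The density $W$ is a product of $T$ copies of one nonconstant density, so (14) holds. Apply Corollary 1 and multiply by $2^T$. □

Thus, of the $T$ bits of a count, polynomial time provides a precision of

$$T\log_2(\pi/2)\pm O(\log T)\approx0.651\,T$$

bits, and under LWE no more. The same trellis gives the following errors for the other functions, up to polynomial factors.

| Function | $p$ | Error in (3) | Optimal under LWE |
|---|---|---|---|
| Any bounded function | $2$ | $(0.707\ldots)^T$ | upper bound only |
| Disc, two features | $4/3$ | $(0.664\ldots)^T$ | yes |
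| Threshold | $1$ | $(0.636\ldots)^T$ | yes |
| Absolute loss | $1/2$ | $(0.581\ldots)^T$ | yes |

## 4 Further Possibilities

Azuma and Matsumoto [1] ask for a counterpart of their algorithm on structures with loops. The proofs of Th.1(a,b), Th.2 and Th.3 use only two properties of the trellis. First, $\Phi$ is a probability distribution on subsets of an $n$-element set. Second, $Z$ can be evaluated to polynomially many digits in polynomial time. These results therefore also hold for graphical models of bounded treewidth, and for spanning-tree models on arbitrary graphs by the matrix-tree theorem. For the lower bounds, intermittency must be checked in each case.

Several questions remain open. We have no matching lower bound for trellises that fail (9), or for functions without a type. Our lower bound concerns almost all shifts, and does not show that one prescribed shift is hard. The upper bound holds with high probability over independent perturbations. It does not detect its own failures, and it makes no claim about tied or integer-valued features.

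## 5 Conclusion

For a fixed number of independently perturbed features, polynomially many forward passes sum any bounded function with known Fourier coefficients to within a polynomial factor of $\rho_2$. For a function of type $p$, the error is within a polynomial factor of $\rho_p$. On intermittent trellises, including linear-chain CRFs with a fixed label set and bounded log-potentials, any substantially more accurate method for almost all shifts would solve LWE. Under that assumption, polynomially many sums of the form (1) already attain the best accuracy available in polynomial time for these problems, up to a polynomial factor.
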